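# When Dominance Is Enough: Approximating Large Pareto Fronts Under Continuous Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Popular multi-objective evolutionary algorithms (MOEAs) approximate the Pareto front of the LargeFront benchmark in polynomial time. The GSEMO, which selects by dominance alone, needs exponential time. We show that this gap depends on very precise fitness evaluations, for a reason that applies far beyond this benchmark.

Let the number $m$ of objectives be constant. Suppose that all but one objective have bounded range and receive independent noise with a bounded unimodal density, and that individuals are not re-evaluated. We prove that, on every such problem, the largest incomparable set among $s$ adaptively chosen evaluations has size $O((\varphi s)^{1-1/m})$ with high probability. Here $\varphi$ is polynomial in the ratio of objective range to noise width. Consequently, a fitness-level bound of the form "population size times $\tau$" that remains valid under the noise yields an expected runtime of $O(\varphi^{m-1}\tau^m)$ for the unmodified GSEMO, whatever the size of the front. A similar guarantee holds with high probability for NSGA-II, NSGA-III, SMS-EMOA, and SPEA2 with sufficiently large populations. It makes no use of their diversity criteria.

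Under uniform noise whose width is within a polynomial factor of the objective range, these algorithms thus reach approximately locally optimal sets of all bounded problems in polynomial time. On LargeFront, uniform noise of width $\sigma\in[2^{-n^{1/3}}\varepsilon,\varepsilon]$ gives the GSEMO an expected runtime of $\varepsilon/\sigma$, up to polynomial factors in $n$. With Gaussian noise of suitable strength, $O(n^2\log^3 n)$ evaluations suffice with high probability.

## 1 Introduction

Most runtime guarantees for the simple MOEAs SEMO and GSEMO [LTZ04, Gie03] are proportional to the largest number of pairwise incomparable solutions. The reason is that these algorithms keep all non-dominated solutions, so a useful parent competes with all of them for selection. When the Pareto front is exponentially large, such guarantees say nothing about polynomial time.

Horoba and Neumann [HN09] showed that the difficulty is real. On their benchmark $\mathrm{LF}'_\varepsilon$, the GSEMO needs exponential time even for an additive $\varepsilon$-approximation. Li, Zhang, Zheng, and Doerr [LZZD25] proved that the NSGA-II with current crowding distance, the NSGA-III, the SMS-EMOA, and the SPEA2 need only $O(n^2\log n)$ expected evaluations. They attributed this advantage to the second selection criterion of these algorithms and asked for an analysis of general problem classes. Dang, Opris, and Sudholt [DOS25] likewise argued that dominance alone is insufficient. Subsequent works gave better bounds for the MOEA/D on $\mathrm{LF}'_\varepsilon$ [TZD26a] and negative approximation results for the NSGA-II with more than two objectives [TZD26b].

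To judge how general the advantage is, one has to know when dominance fails to limit the population. In $\mathrm{LF}'_\varepsilon$, exponentially many objective vectors lie exactly on one line. Objective values obtained from simulation, sampling, or measurement do not have such precision. We therefore ask whether any problem can flood the population when its evaluations are slightly noisy.

**Our contributions:** We show that no problem can, provided that all but one objective have bounded range and receive independent noise with a bounded unimodal density. Throughout, individuals are evaluated only once, and the number $m$ of objectives is constant in asymptotic statements.

- The largest incomparable set among $s$ evaluations has size $O((\varphi s)^{1-1/m})$ with high probability (Theorem 6). The search points may be chosen adaptively, and one objective may be exact and arbitrary. The exponent is optimal.
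- Sublinear growth suffices for polynomial runtimes. A fitness-level argument with total waiting time $\tau$ under the noise gives the bound $O(\varphi^{m-1}\tau^m)$ for the GSEMO. It also gives a high-probability guarantee for the popular MOEAs with large enough populations and an arbitrary second criterion (Theorem 8).
- For noise that is bounded from above, we obtain a local approximation guarantee for all bounded problems (Theorem 10). We obtain global guarantees for linear problems and for submodular maximization with arbitrary positive costs (Corollary 11 and Theorem 12). All guarantees refer to the true objective values. The noise may be polynomially smaller or polynomially larger than the desired accuracy.
- On $\mathrm{LF}'_\varepsilon$ with uniform noise of width $\sigma\in[2^{-n^{1/3}}\varepsilon,\varepsilon/2]$, the expected runtime of the GSEMO is $\Omega(n\varepsilon/\sigma)$ and $O(n^3\log^2(n)\,\varepsilon/\sigma)$. The original NSGA-II with a suitable linear population size needs $O(n^2\log n)$ (Theorems 14–16). Its advantage is thus the precision $\varepsilon/\sigma$, up to polynomial factors in $n$. With suitable Gaussian noise, the GSEMO comes within a factor of $O(\log^2 n)$ of the bound in [LZZD25], with high probability (Theorem 17).

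Earlier runtime analyses of noisy MOEAs regard noise as an obstacle. With re-evaluations, it can make the GSEMO fail [DOSS23]. Without them, the SEMO tolerates it on OneMinMax [DDHW23]. A single-objective example in which noise helps is given in [Sud21]. The known way to bound the population by design is $\varepsilon$-dominance [LTDZ02, HN09], which changes the selection and fixes a resolution in advance. To the best of our knowledge, it has not been shown before that noise removes the dependence of runtime guarantees on the front size.

Section 2 introduces the benchmark, the noise model, and the algorithms. Section 3 proves the general theorems, and Section 4 derives the approximation guarantees. Section 5 discusses their limits.

## 2 Preliminaries

### 2.1 Additive $\varepsilon$-Approximation

We maximize $f=(f_1,\dots,f_m):\Omega\to\mathbb R^m$, where $\Omega$ is finite and $m\ge2$. Inequalities between vectors are componentwise, $\mathbf 1$ is the all-ones vector, and $[a..b]=\{a,\dots,b\}$. A vector $u$ *weakly dominates* $v$ if $u\ge v$, and *dominates* $v$ if also $u\ne v$. An *antichain* is a set of vectors none of which weakly dominates another.

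**Definition 1** ([LTDZ02]). *A search point $x$ $\varepsilon$-dominates $y$ if $f(x)+\varepsilon\mathbf 1\ge f(y)$. A set of search points is an additive $\varepsilon$-approximation if its members together $\varepsilon$-dominate all of $\Omega$.*

The *runtime* is the number of evaluations until a given goal is met. On $\{0,1\}^n$, $n\ge2$, we always use bit-wise mutation with rate $1/n$. It produces any given point at Hamming distance at most one with probability at least $1/(en)$.

### 2.2 The LargeFront Benchmark

For even $n$, write $x\in\{0,1\}^n$ as $x'x''$ with two halves of equal length. Let $k(x)$ be the number of ones in $x'$, and let $v(x)=\sum_{i=1}^{n/2}2^{-i}x''_i\in[0,1)$. We call $k(x)$ the *cluster* of $x$.

**Definition 2** ([HN09]). *Let $\varepsilon>0$. With $k=k(x)$ and $v=v(x)$,*

$$\mathrm{LF}'_\varepsilon(x)=\begin{cases}\varepsilon\,(2k+v,\;n-2k+1-2^{-n/2}-v)&\text{if }\sqrt n\le k\le n/2-\sqrt n,\\ \varepsilon\,(2k,\;n-2k)&\text{otherwise.}\end{cases}$$

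Both objectives take values in $[0,n\varepsilon]$.

**Lemma 3** ([HN09]). *The additive $\varepsilon$-approximations of $\mathrm{LF}'_\varepsilon$ are exactly the sets that meet every cluster $k\in[0..n/2]$.*

**Theorem 4** ([HN09]). *With probability $1-2^{-\Omega(n^{1/4})}$, the noise-free GSEMO needs $2^{\Omega(n^{1/4})}$ evaluations to find an additive $\varepsilon$-approximation of $\mathrm{LF}'_\varepsilon$.*

### 2.3 Noise Model and Algorithms

Evaluating $x$ returns the *observed vector* $\tilde f(x)=f(x)+\xi$. The noise $\xi$ is drawn independently for each evaluation. An *individual* is a search point together with its observed vector, which is stored and never updated. Selection sees only observed vectors, whereas approximation quality is measured with $f$.

**Definition 5.** *The noise is $\sigma$-smooth if $\xi_1,\dots,\xi_m$ are independent and each of $\xi_2,\dots,\xi_m$ has a unimodal density bounded by $1/\sigma$. If $f_2,\dots,f_m$ take values in $[0,D]$, we set*

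$$\varphi=(1+D/\sigma)^{m-1}.$$

Nothing is assumed about $f_1$ or the distribution of $\xi_1$. In particular, $\xi_1=0$ is allowed.

For non-positive noise, we write $q(\delta)=\Pr[\xi\ge-\delta\mathbf 1]$. Since translations do not affect dominance, results for non-positive noise apply to all noise that is bounded from above. *Uniform noise of width $\sigma$* means that $\xi_2,\dots,\xi_m$ are uniform on $[-\sigma,0]$ and that $\xi_1$ is either uniform on this interval or zero. It is $\sigma$-smooth and satisfies $q(\delta)\ge\min\{1,\delta/\sigma\}^m$.

We also consider *frozen* noise, where $\xi$ is drawn once for each search point. The algorithm then optimizes a deterministic, randomly perturbed function.

For a set $H$ of individuals, $\mathrm{ND}(H)$ denotes those whose observed vector is not dominated within $H$. Algorithm 1 describes the algorithms we study.

---

**Algorithm 1:** The GSEMO and fixed-size MOEAs

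1. Create and evaluate the initial population $P_0$.
2. For $t=0,1,2,\dots$:
   - Independently $\lambda$ times, mutate a uniformly chosen member of $P_t$ and evaluate the result. Let $R_t$ consist of $P_t$ and these offspring.
   - *GSEMO* ($|P_0|=\lambda=1$): set $P_{t+1}=\mathrm{ND}(R_t)$, keeping one individual per observed vector.
   - *Fixed-size MOEA* ($|P_0|=N\ge\lambda$): select $N$ members of $R_t$ as $P_{t+1}$. If $|\mathrm{ND}(R_t)|\le N$, these must include $\mathrm{ND}(R_t)$.

---

On bit strings, initialization is uniform unless stated otherwise. With uniform parent selection and mutation only, the NSGA-II [DPAM02], its variant with current crowding distance [ZD25], the NSGA-III [DJ14], the SMS-EMOA [BNE07], and the SPEA2 [ZLT01] with $\lambda\le N$ are fixed-size MOEAs.

The *history* $H_t$ is the set of all individuals created until $P_t$ is formed. Under smooth noise, distinct individuals almost surely have distinct observed vectors. The GSEMO then satisfies $P_t=\mathrm{ND}(H_t)$.

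## 3 General Approximation Theorem

### 3.1 Incomparable Sets Grow Sublinearly

For $s$ independent uniform points in $[0,1]^m$, the largest antichain has size $\Theta(s^{1-1/m})$ with high probability [Bri92]. For a sequence that is fixed in advance and then perturbed uniformly, Damerow et al. [DMM⁺12] proved a square-root bound on the number of left-to-right maxima. These are the closest precursors of the theorem below. Smoothed analyses of Pareto sets [BV04, MO12, BR15] perturb linear coefficients and concern a fixed solution set. From them we take the idea of leaving one objective arbitrary.

An MOEA chooses its search points after seeing earlier noise, so these results do not apply to its population. The coupling of [HRS21] handles adaptivity when the whole vector has a bounded density, which excludes an exact objective. We instead count antichains, with weights given by Catalan numbers.

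**Theorem 6.** *Let $f_2,\dots,f_m$ take values in $[0,D]$, and let the noise be $\sigma$-smooth, possibly frozen. Consider any algorithm that chooses search points adaptively. Let $W_s$ be the size of the largest antichain among its first $s\ge1$ observed vectors. Then, for all $z\ge(\varphi s)^{1-1/m}$,*

$$\Pr[W_s>19mz]\le2^{-mz}.$$

*Proof.* Let $d=m-1$ and $K=\lfloor(\varphi s)^{1/m}\rfloor\ge1$.

*The grid.* For $i\in[2..m]$, let $\psi_i$ be the density of $\xi_i$, with mode $a_i$. Define

$$h_i(y)=\begin{cases}\psi_i(y)&y<a_i,\\ 1/\sigma&a_i\le y\le a_i+D,\\ \psi_i(y-D)&y>a_i+D.\end{cases}$$

Then $\int h_i=1+D/\sigma$. By unimodality, $\psi_i(y-\mu)\le h_i(y)$ for all $\mu\in[0,D]$.

Split the $i$-th axis into $K$ consecutive intervals of equal $h_i$-mass. The last $d$ coordinates of a vector now determine a cell in $[1..K]^d$. Conditional on the past, on the search point, and on its first observed coordinate, an evaluation falls into any given cell with probability at most $\varphi/K^d$. For frozen noise, we ignore repeated evaluations of a search point, since they produce no new vector.

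Partition the cells into *diagonals*, that is, maximal sequences $c,c+\mathbf 1,c+2\cdot\mathbf 1,\dots$ There are $K^d-(K-1)^d\le dK^{d-1}$ diagonals. Number the cells of a diagonal of length $\ell$ by $1,\dots,\ell$. A vector at a higher position of a diagonal is strictly larger in all of the last $d$ coordinates than a vector at a lower position.

*The weights.* Let $A$ be a set of observed vectors. On each diagonal, mark the positions occupied by $A$ and the two artificial positions $0$ and $\ell+1$. Two consecutive marks at distance $\gamma$ form a *gap* of length $\gamma$. Define

$$w(A)=\prod_{\text{gaps}}\mathrm{Cat}_{\gamma-1},$$

where the product runs over the gaps of all diagonals. The Catalan numbers satisfy $1\le\mathrm{Cat}_j\le4^j$. Hence $w(A)\ge1$ and $w(\emptyset)\le4^{K^d}$. For $\gamma\ge2$, they also satisfy

$$\sum_{j=1}^{\gamma-1}\mathrm{Cat}_{j-1}\,\mathrm{Cat}_{\gamma-j-1}=\mathrm{Cat}_{\gamma-1}.\tag{1}$$

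*Extending an antichain.* Let $A$ be an antichain of earlier vectors, and let $Y$ be the next observed vector. Condition on the past, the search point, and $Y_1$. Fix a diagonal of length $\ell$, and define two positions on it.

- Let $a$ be the largest position of a member of $A$ with first coordinate at least $Y_1$, or $0$ if there is none.
- Let $b$ be the smallest position of a member of $A$ with first coordinate less than $Y_1$, or $\ell+1$ if there is none.

If $Y$ falls on this diagonal below $a$, it is dominated by a member of $A$. If it falls above $b$, it dominates one. So $Y$ can extend $A$ only at positions in $[a..b]$.

Both $a$ and $b$ are marked, and no mark lies strictly between them. Adding $Y$ at $a$ or at $b$ leaves the weight unchanged. By (1), the weights resulting from the positions strictly between them sum to at most $w(A)$. The admissible positions of this diagonal therefore have total resulting weight at most $3w(A)$. Summing over the diagonals gives the conditional bound

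$$E\big[w(A\cup\{Y\})\cdot\mathbb 1\{Y\text{ extends }A\text{ to a larger antichain}\}\big]\le dK^{d-1}\cdot\frac{\varphi}{K^d}\cdot3w(A)=\frac{3d\varphi}{K}\,w(A).\tag{2}$$

*Counting all antichains.* Let $Z_s=\sum_A2^{|A|}w(A)$, summed over all antichains among the first $s$ observed vectors, including the empty one. By (2), $E[Z_s]\le(1+6d\varphi/K)\,E[Z_{s-1}]$. Since $Z_0\le4^{K^d}$ and $Z_s\ge2^{W_s}$, we obtain

$$E[2^{W_s}]\le4^{K^d}e^{6d\varphi s/K}\le2^{18m(\varphi s)^{1-1/m}}.$$

The last step uses $\frac12(\varphi s)^{1/m}\le K\le(\varphi s)^{1/m}$ and $2+12d\log_2e\le18m$. Markov's inequality completes the proof. ∎

A constant function with uniform noise in all objectives produces independent uniform points. By [Bri92], the exponent $1-1/m$ cannot be improved.

### 3.2 From Sublinear Growth to Runtime Guarantees

Theorem 6 allows the population to keep growing, but slowly enough. If the population has size $\Theta(s)$ after $s$ evaluations, a permanent member is selected only about $\log s$ times. If it has size $O(s^{1-1/m})$, the expected number of selections is $\Omega(s^{1/m})$.

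To use this, we state the fitness-level method [Weg01] in a form that does not mention the population size. A *goal* is a condition on a set of individuals.

**Definition 7** (Property $\mathcal L$). *A goal has Property $\mathcal L(\tau)$ if there are an integer $J\ge1$, a function $L$ from sets of individuals to $[0..J]$ that is non-decreasing under inclusion, and $p_0,\dots,p_{J-1}\in(0,1]$ with $\sum_i1/p_i\le\tau$ such that the following holds.*

*For every history $H$ that can occur and for which $\mathrm{ND}(H)$ misses the goal, we have $L(H)<J$. Moreover, there is an $x\in\mathrm{ND}(H)$ whose offspring $y$ satisfies $L(H\cup\{y\})>L(H)$ with probability at least $p_{L(H)}$, taken over mutation and noise.*

The classical conclusion from such a property is a runtime of $M\tau$, where $M$ bounds the population size. The following theorem needs no such bound.

**Theorem 8.** *Let $f_2,\dots,f_m$ take values in $[0,D]$, let the noise be $\sigma$-smooth, and let the goal have Property $\mathcal L(\tau)$. For every integer $j\ge1$, each of the following holds with probability at least $1-2^{1-j}$.*

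*(a) The population of the GSEMO meets the goal within $\varphi^{m-1}(100m\tau j)^m$ evaluations.*

*(b) For any fixed-size MOEA with $N\ge(19m)^m(6\varphi\tau j)^{m-1}$, the set $\mathrm{ND}(P_t)$ meets the goal within $6\tau jN$ evaluations.*

*For constant $m$, the expected runtime of the GSEMO is $O(\varphi^{m-1}\tau^m)$. The statements on the GSEMO also hold for frozen noise if the goal has Property $\mathcal L(\tau)$ in that model.*

*Proof.* Stop the run at the first $t$ at which $\mathrm{ND}(H_t)$ meets the goal or $\mathrm{ND}(H_t)\not\subseteq P_t$. The second event never occurs for the GSEMO. Give each generation $t$ before the stop the cost $\lambda/|P_t|\le1$, and let $S$ be the total cost.

A generation before the stop that starts with $L(H_t)=i$ increases $L$ with probability at least

$$1-\Big(1-\frac{p_i}{|P_t|}\Big)^{\lambda}\ge\frac{p_i}{2}\cdot\frac{\lambda}{|P_t|}.$$

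Level $i$ is left at most once, so the expected cost incurred on it is at most $2/p_i$. Thus, from any state, the expected remaining cost is at most $2\tau$. By Markov's inequality, the remaining cost exceeds $4\tau$ with probability at most $1/2$.

A single generation costs at most $1\le\tau$. We apply the last estimate at the start and whenever the accumulated cost first exceeds a positive multiple of $5\tau$. This gives

$$\Pr[S>5\tau j]\le2^{-j}.\tag{3}$$

(a) Let $z=(100m\varphi\tau j)^{m-1}$ and $s=\lfloor100m\tau jz\rfloor$, which is the claimed bound rounded down. Then $z\ge(\varphi s)^{1-1/m}$ and $z\ge j$. By Theorem 6, $W_s\le19mz$ with probability at least $1-2^{-j}$.

If this holds and the runtime exceeds $s$, then each of the first $s$ generations costs at least $1/(19mz)$. Hence $S\ge s/(19mz)>5\tau j$. Together with (3), this proves (a). Summing the tail bounds over $j$ gives the expectation. The argument applies equally to frozen noise.

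(b) Let $s=\lfloor6\tau jN\rfloor$ and $z=(6\varphi\tau jN)^{1-1/m}$. The assumption on $N$ gives $19mz\le N$ and $z\ge j$. So, with probability at least $1-2^{1-j}$, both $W_s\le N$ and $S\le5\tau j$ hold. In this case, the run stops after $N+NS\le s$ evaluations.

We have $\mathrm{ND}(H_0)\subseteq P_0$. If $\mathrm{ND}(H_t)\subseteq P_t$ before the stop, then $\mathrm{ND}(R_t)=\mathrm{ND}(H_{t+1})$. This set has at most $W_s\le N$ members and therefore survives. By induction, $\mathrm{ND}(P_t)=\mathrm{ND}(H_t)$ at the stop, so the goal is met. ∎

## 4 Approximation Guarantees Under Noise

We now verify Property $\mathcal L$ for several goals. The common idea is that non-positive noise never makes an individual look better than it is. One evaluation with noise close to zero thus secures progress permanently.

If the relevant value of $q$ equals $1$, the proofs of Theorems 10, 12, and 14 verify Property $\mathcal L$ without using the randomness of the noise. Their bounds for the GSEMO then also hold for frozen noise.

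### 4.1 Arbitrary Problems

No efficient black-box algorithm approximates the Pareto front of every problem, since a problem can hide a single good point. The natural goal for arbitrary problems is therefore local. We use an approximate version of the Pareto local optimum sets of [PSS07].

**Definition 9.** *A search point $y$ is a $p$-neighbor of $x$ if mutating $x$ produces $y$ with probability at least $p$. A set $P$ is $(\delta,p)$-closed if every $p$-neighbor of a member of $P$ is $\delta$-dominated by a member of $P$.*

**Theorem 10.** *Let $f:\Omega\to[0,D]^m$ and the mutation operator be arbitrary, and let $\delta>0$ and $p\in(0,1]$. Let the noise be $\sigma$-smooth and non-positive with $q=q(\delta/2)>0$. Then Theorem 8 applies to the goal of being $(\delta,p)$-closed, with*

$$\tau=\frac{(2D/\delta+3)^m}{pq}.$$

*In particular, for constant $m$ and uniform noise of width $\sigma$, the GSEMO reaches a $(\delta,p)$-closed population in expected time polynomial in $D/\delta$, $1/p$, $D/\sigma$, and $\sigma/D$.*

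*Proof.* As in analyses of $\varepsilon$-dominance [LTDZ02], we measure progress on a grid, which here appears only in the proof. Let $\Gamma=(\frac\delta2\mathbb Z)^m\cap[-\delta,D]^m$ and $J=|\Gamma|\le(2D/\delta+3)^m$. Let $L(H)$ count the points of $\Gamma$ that are weakly dominated by an observed vector in $H$.

Suppose that some $x\in\mathrm{ND}(H)$ has a $p$-neighbor $y$ that no member of $\mathrm{ND}(H)$ $\delta$-dominates. Choose $u\in\Gamma$ with

$$f(y)-\delta\mathbf 1\le u\le f(y)-\tfrac\delta2\mathbf 1.$$

If $L(H)$ counted $u$, some $z\in\mathrm{ND}(H)$ would satisfy $f(z)\ge\tilde f(z)\ge u\ge f(y)-\delta\mathbf 1$. This contradicts the choice of $y$.

With probability at least $pq$, mutating $x$ produces $y$ with $\tilde f(y)\ge u$, which increases $L$. Hence we can take $p_i=pq$ for all $i$. ∎

The accuracy $\delta$ is not an input of the algorithm. One noise width serves all accuracies, even if the noise is as wide as the whole objective range.

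For linear objectives, the local guarantee implies a global one. The proof is the averaging argument known from Frank–Wolfe methods, see [Cla10].

**Corollary 11.** *Let $m$ be constant, and let $f_1,\dots,f_m$ be linear functions on $\{0,1\}^n$ with real coefficients in $[-1,1]$. Assume uniform noise of width $\sigma$, where $\sigma$ and $1/\sigma$ are polynomially bounded in $n$. Then the GSEMO finds an additive $\sqrt{mn}$-approximation in expected polynomial time. Every fixed-size MOEA with a sufficiently large polynomial population finds one in polynomial time with probability at least $1-2^{-n}$.*

*Proof.* After a translation, we can take $D=n$. Let $\delta=1/(3\sqrt n)$. By Theorem 10, using $j=n+1$ in Theorem 8(b), it suffices to show that every non-empty $(\delta,1/(en))$-closed set $P$ is such an approximation.

Fix $x^*\in\{0,1\}^n$ and let $\Psi(x)=\|(f(x^*)-f(x))^+\|_2^2$, where $(\cdot)^+$ is the componentwise positive part. Let $x$ minimize $\Psi$ in $P$, and suppose that $\Psi(x)\ge mn$.

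For each position $i$ where $x$ and $x^*$ differ, let $x^{(i)}$ be $x$ with bit $i$ flipped. The vectors $f(x^{(i)})-f(x)$ have squared norm at most $m$ and sum to $f(x^*)-f(x)$. Using $((a-b)^+)^2\le(a^+-b)^2$ in each coordinate, we obtain

$$\sum_i\big(\Psi(x^{(i)})-\Psi(x)\big)\le-2\Psi(x)+mn\le-\Psi(x).$$

So some $x^{(i)}$ has $\Psi(x^{(i)})\le(1-1/n)\Psi(x)$. This neighbor lowers $\sqrt\Psi$ by at least $\sqrt m/(2\sqrt n)$. Replacing it by a member of $P$ that $\delta$-dominates it raises $\sqrt\Psi$ by at most $\sqrt m/(3\sqrt n)$. This contradicts the choice of $x$. Hence $\Psi(x)<mn$, and $x$ $\sqrt{mn}$-dominates $x^*$. ∎

The corollary includes the original NSGA-II with any constant number of objectives. It is consistent with the negative results of [TZD26b], which concern exact evaluations and populations at most linear in the front size.

### 4.2 Submodular Maximization with Arbitrary Costs

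Identify bit strings with subsets of $[1..n]$. Let $g:\{0,1\}^n\to[0,D]$ be monotone and submodular with $g(\emptyset)=0$. Let $c(x)=\sum_{i\in x}c_i$ with real costs $c_i>0$. For a budget $B>0$, let $\mathrm{OPT}=\max\{g(x):c(x)\le B\}$.

Qian et al. [QSYT17] proved the ratio $\frac12(1-1/e)$ for a GSEMO-type algorithm. Their runtime bound is proportional to the maximal population size, which can be exponential. Bian et al. [BFQY20] removed this dependence by designing a different algorithm. With noise in $g$, no change of the algorithm is needed. Since Theorem 6 permits one exact objective, the budget is respected exactly.

**Theorem 12.** *Consider the GSEMO on $f=(-c,g)$, started in the empty set. Let $0<\delta\le D$. Let the noise be $\sigma$-smooth and non-positive with $\xi_1=0$ and $q=q(\delta/(2n))>0$. For every $B>0$, the population contains an $x$ with $c(x)\le B$ and $g(x)\ge\frac12(1-1/e)\mathrm{OPT}-\delta$ after an expected number of*

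$$O\Big(\Big(1+\frac D\sigma\Big)\frac{n^4D^2}{\delta^2q^2}\Big)$$

*evaluations. The bound does not depend on the costs or the budget.*

*Proof.* We adapt the greedy argument of [KMN99, QSYT17]. Let

$$\eta=\frac{\delta}{2n},\qquad V=\mathrm{OPT}-\delta,\qquad \alpha=\tfrac12(1-1/e)V-\eta.$$

It suffices to reach the goal of containing an $x$ with $c(x)\le B$ and $g(x)\ge\alpha$. The empty set is always in the population, so we may assume $V>0$.

Write $\tilde g$ for observed values of $g$. Call an individual *good* if $c(x)\le B$ and $\tilde g(x)\ge V(1-e^{-c(x)/B})-\eta$. An individual that dominates a good one is good. Let $J=\lfloor D/\eta\rfloor+3$, and define $L$ as follows.

- If $H$ contains an $x$ with $c(x)\le B$ and $\tilde g(x)\ge\alpha$, then $L(H)=J$. In this case, $\mathrm{ND}(H)$ meets the goal.
- Otherwise, if $H$ contains no good individual, then $L(H)=0$.
- Otherwise, $L(H)=2+\lfloor u/\eta\rfloor$, where $u\in[-\eta,D]$ is the largest observed value of a good individual.

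We show that all $p_i$ can be taken as $q/(en)$. If $L(H)=0$, it suffices to copy the empty set with noise at least $-\eta$.

Now let $0<L(H)<J$, and assume that the goal is missed. Choose a good $x\in\mathrm{ND}(H)$ with $\tilde g(x)=u$. Then $g(x)<\alpha<V$. Let $x^*$ be an optimal set, and let $\Delta_i=g(x\cup\{i\})-g(x)$. Monotonicity and submodularity give $\sum_{i\in x^*}(\Delta_i-2\eta)\ge V-g(x)$. Since $c(x^*)\le B$, some $i\in x^*$ satisfies

$$\Delta_i-2\eta\ge\frac{c_i}{B}\,(V-g(x))>0.$$

For $y=x\cup\{i\}$, using that $x$ is good and $g(x)\ge\tilde g(x)$, we get

$$V-g(y)\le(1-c_i/B)(V-g(x))-2\eta\le Ve^{-c(y)/B}-\eta.$$

If $c(y)\le B$, then producing $y$ with noise at least $-\eta$ gives a good individual with observed value at least $u+\eta$. This increases $L$.

If $c(y)>B$, then $g(x)+g(\{i\})\ge g(y)\ge(1-1/e)V$, and hence $g(\{i\})\ge\alpha+2\eta$. Producing $\{i\}$ from the empty set with noise at least $-\eta$ raises $L$ to $J$.

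Thus $\tau=enJ/q=O(n^2D/(\delta q))$, and Theorem 8 with $m=2$ gives the claim. ∎

### 4.3 LargeFront with Bounded Noise

We return to $f=\mathrm{LF}'_\varepsilon$. From now on, the goal is an additive $\varepsilon$-approximation. We use two elementary facts.

**Lemma 13.** *(a) If $z$ $\varepsilon$-dominates $x$, then $k(z)=k(x)$.*

*(b) Let $U$ be a set of $u$ clusters, $1\le u\le n/2$. Then there is a cluster outside $U$ such that mutating any of its points gives a point in a cluster of $U$ with probability at least $u/(2en)$.*

*Proof.* (a) If $k(z)<k(x)$, then $f_1(z)<(2k(x)-1)\varepsilon\le f_1(x)-\varepsilon$. If $k(z)>k(x)$, the same argument applies to $f_2$.

(b) Fix $k_0\notin U$. By symmetry, assume that at least $u/2$ members of $U$ exceed $k_0$, and let $k$ be the smallest of them. Then $k-1\notin U$. Points in cluster $k-1$ have $n/2-k+1\ge u/2$ zeros in their first half. Flipping one of these and no other bit suffices. ∎

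**Theorem 14.** *Let the noise be $\sigma$-smooth and non-positive with $q=q(\varepsilon)>0$. The expected runtime of the GSEMO on $\mathrm{LF}'_\varepsilon$ is*

$$O\big((1+n\varepsilon/\sigma)\,n^2\log^2(n)/q^2\big).$$

*For uniform noise of width $\sigma\le\varepsilon$, possibly frozen, it is $O(n^3\log^2(n)\,\varepsilon/\sigma)$.*

*Proof.* Call a cluster *secured* if $H$ contains one of its points evaluated with noise at least $-\varepsilon\mathbf 1$. Let $x$ be such an individual. Some $z\in\mathrm{ND}(H)$ satisfies $f(z)\ge\tilde f(z)\ge\tilde f(x)\ge f(x)-\varepsilon\mathbf 1$. By Lemma 13(a), $\mathrm{ND}(H)$ thus meets every secured cluster.

Let $L(H)$ be the number of secured clusters. By Lemma 3, the goal is met when all clusters are secured. We can take $p_0=q$. If some clusters are secured and $u\ge1$ are not, Lemma 13(b) gives the success probability $qu/(2en)$. Summing the reciprocals yields $\tau=O(n\log(n)/q)$. Theorem 8 with $D=n\varepsilon$ completes the proof. ∎

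The frozen case shows how fragile the hardness in Theorem 4 is. Perturbing each function value once, by an inverse-polynomial fraction of $\varepsilon$, gives a deterministic problem on which the GSEMO is efficient with high probability.

The linear dependence on $\varepsilon/\sigma$ is necessary. As in [HN09], the population fills up before it can spread. The new part of the argument shows that the GSEMO resolves the front down to the scale of the noise.

**Theorem 15.** *Let $2^{-n^{1/3}}\le\sigma/\varepsilon\le1$, and let the noise have any distribution on $[-\sigma,0]^2$. For sufficiently large $n$, the runtime of the GSEMO on $\mathrm{LF}'_\varepsilon$ is $\Omega(n^2+n\varepsilon/\sigma)$ with probability at least $2/3$.*

*Proof.* By scaling, let $\varepsilon=1$. We embed the run in continuous time by letting each member of the population produce offspring at rate one. This does not change the distribution of the sequence of populations. Let $x_0$ be the initial point.

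*Step 1: No approximation exists until time $n/20$.* Let $Z(\theta)$ be the sum of $2^{d_H(x,x_0)}$ over all individuals $x$ created by time $\theta$, where $d_H$ is the Hamming distance. The expected term of an offspring is at most $(1+1/n)^n\le e$ times the term of its parent. Hence $E[Z(\theta)]\le e^{e\theta}$.

An approximation meets the clusters $0$ and $n/2$, so it contains a point at distance at least $n/4$ from $x_0$. The probability that such a point is created by time $n/20$ is at most $e^{en/20}\,2^{-n/4}=o(1)$.

*Step 2: Representatives.* Let $x$ be a created individual with $k(x)\in[n/5,n/3]$. At every later time, some member $z$ of the population satisfies $\tilde f(z)\ge\tilde f(x)$, and thus $f(z)\ge f(x)-\sigma\mathbf 1$. By Lemma 13(a) and Definition 2,

$$k(z)=k(x)\quad\text{and}\quad|v(z)-v(x)|\le\sigma.\tag{4}$$

We call $z$ a *representative* of $x$.

Let $b=\max\{0,\lfloor\log_2(1/(16\sigma n))\rfloor\}$. Then $b\le n^{1/3}$ and $2^b\ge\max\{1,1/(32\sigma n)\}$. The *pattern* of $x$ consists of the first $b$ bits of $x''$. Its *residue* is $\rho(x)=v(x)\bmod2^{-b}$. With probability $3/4-o(1)$, we have

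$$k(x_0)\in[n/5,3n/10]\quad\text{and}\quad2^b\rho(x_0)\in[1/8,7/8).$$

We condition on such an $x_0$.

Call $x$ *$j$-close* if $|\rho(x)-\rho(x_0)|\le j\sigma$. If $x$ is $j$-close with $j<n$, then by (4) its representatives have the same pattern and are $(j+1)$-close. For $b\ge1$, this holds because $\sigma n\le2^{-b}/16$, so no multiple of $2^{-b}$ is crossed. For $b=0$, it is immediate. Note also that flipping a bit of $x'$ or of the pattern does not change the residue.

*Step 3: Reaching a given pattern.* A *climb* from $x$ waits until a representative of $x$ flips one zero in its first half and no other bit. This happens at rate at least $(n/6)/(en)\ge1/17$. It creates an individual with the same pattern in the next cluster.

Let $\ell=\lceil\sqrt n\rceil$. To change a prescribed pattern bit, first wait for $\ell$ successive climbs. The resulting individuals lie in different clusters, so they have $\ell$ distinct representatives at all later times. At total rate at least $\ell/(en)$, one of these flips the prescribed bit and no other. Such a *stage* takes expected time at most $17\ell+en/\ell=O(\sqrt n)$. It raises the cluster by at most $\ell$ and the closeness index by at most $\ell+1$.

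Fix a target pattern. Starting from $x_0$, reach it in at most $b$ stages, and then wait for $r=\lfloor n/10^5\rfloor$ further climbs. We then call the pattern *completed*. For large $n$, all clusters involved lie in $[n/5,n/3]$ and all closeness indices are below $n$, so Step 2 applies throughout. The expected completion time is at most

$$O(n^{5/6})+17r\le n/4000.$$

*Step 4: Counting evaluations.* By Markov's inequality, each pattern is completed by time $n/40$ with probability at least $0.99$. A second application shows that, with probability at least $0.98$, at least half of all patterns are completed by then.

From that time on, the population contains representatives for at least $r2^{b-1}=\Omega(n+1/\sigma)$ different pairs of pattern and cluster. The number of evaluations in the interval $[n/40,n/20]$ then stochastically dominates a Poisson variable with mean $r2^{b-1}n/40$. It is therefore $\Omega(n^2+n/\sigma)$ with probability $1-o(1)$.

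Together with Step 1, the claim holds with probability at least $0.75\cdot0.98-o(1)\ge2/3$. ∎

For comparison, we show that the crowding distance makes the runtime independent of the precision. We follow the approach of [LZZD25] and prove that clusters are never lost.

Recall that the original NSGA-II sorts the critical front by each objective. The first and last individual receive an infinite contribution. Every other individual receives the difference between its two neighbors, divided by the range of the objective in the front. The crowding distance is the sum of the contributions, and individuals with larger crowding distance are preferred.

**Theorem 16.** *Let the noise have any distribution on $[-\varepsilon/2,0]^2$. The original NSGA-II with $\lambda=N\ge8n+12$ has an expected runtime of $O(Nn\log n)$ on $\mathrm{LF}'_\varepsilon$.*

*Proof.* By Lemma 13(a), $\mathrm{ND}(R_t)$ meets every cluster that $R_t$ meets. If it has at most $N$ members, all of them survive.

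Otherwise, it is the critical front. Observed first objectives of different clusters differ by at least $\varepsilon/2$, and their total range is at most $(n+1)\varepsilon$. So the last member of each cluster in the sorting by $\tilde f_1$ has crowding distance at least $1/(2n+2)$. At most four crowding distances are infinite, and the finite ones sum to at most four. Hence at most $8n+12\le N$ individuals reach this threshold, and all of them survive.

Thus no cluster is lost. If $u$ clusters are missing, Lemma 13(b) shows that a generation finds one with probability at least $1-(1-u/(2enN))^N\ge u/(4en)$. Summing the waiting times gives $O(n\log n)$ generations. ∎

### 4.4 LargeFront with Gaussian Noise

Theorem 6 bounds all antichains. For Gaussian noise, the non-dominated antichain is much smaller. If a small region is hit often, then the region just above it is soon hit as well.

**Theorem 17.** *Let both objectives receive independent centered Gaussian noise with standard deviation $\sigma=\varepsilon/(8\sqrt{\ln n})$. With probability $1-O(n^{-2})$, the GSEMO finds an additive $\varepsilon$-approximation of $\mathrm{LF}'_\varepsilon$ within $O(n^2\log^3n)$ evaluations.*

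*Proof.* Call an evaluation *regular* if both noise values lie in $[-\varepsilon/2,\varepsilon/2]$. A single noise value lies outside this interval with probability at most $2n^{-8}$. So the first $n^3$ evaluations are all regular with probability $1-O(n^{-5})$.

Partition the plane into half-open squares of side $h=\sigma^2/\varepsilon=\varepsilon/(64\ln n)$. For a square $A$, let $A^+=A+h\mathbf 1$. Every point of $A^+$ dominates every point of $A$. A *hit* of $A$ is a regular evaluation that falls into $A$.

Consider a search point whose evaluation can hit $A$. In each coordinate, all points of $A$ are within $\varepsilon/2+h$ of its true value. Shifting by $h$ therefore multiplies the density of that coordinate by at least

$$\exp\Big(-\frac{(\varepsilon/2+h)h+h^2/2}{\sigma^2}\Big)\ge e^{-1}.$$

Hence, conditional on any past, the probability that the next evaluation falls into $A^+$ is at least $e^{-2}$ times the probability that it hits $A$. Let $j=\lceil40\ln n\rceil$. From any time on, $A$ receives $j$ hits before an evaluation falls into $A^+$ with probability at most $(1+e^{-2})^{-j}\le n^{-5}$.

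Apply this after each of the first $n^3$ evaluations, to the square containing that evaluation. If $j+1$ regularly evaluated members of a population shared a square $A$, then the earliest of them was followed by $j$ hits of $A$ without any evaluation in $A^+$. By a union bound, with probability $1-O(n^{-2})$ the first $n^3$ evaluations are regular and no square holds more than $j$ members of the population during this time.

Regular observed vectors lie on $O(n\varepsilon/h)=O(n\log n)$ diagonals of squares. An antichain meets at most one square per diagonal. On the above event, the population size is thus at most some $M=O(n\log^2n)$.

Let $G_s$ be the event that the first $s$ evaluations are regular and that all populations so far have size at most $M$. Let $u_s$ be the number of clusters not yet evaluated. Among regular evaluations, observed dominance implies true $\varepsilon$-dominance. So, on $G_s$, the population meets every evaluated cluster by Lemma 13(a). Lemma 13(b) now gives

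$$E[u_{s+1}\mathbb 1_{G_{s+1}}]\le\Big(1-\frac1{2enM}\Big)E[u_s\mathbb 1_{G_s}].$$

For $s=1+\lceil6enM\ln n\rceil=O(n^2\log^3n)$, we obtain $E[u_s\mathbb 1_{G_s}]\le n^{-2}$. Since $s\le n^3$ for large $n$, we also have $\Pr[G_s]=1-O(n^{-2})$. Markov's inequality and Lemma 3 complete the proof. ∎

## 5 Conclusion and Discussion

We proved that smooth noise in all but one objective forces incomparable sets to grow sublinearly, for every problem on which these objectives are bounded and for every adaptive algorithm. For a constant number of objectives, this removes the front size from fitness-level guarantees that remain valid under the noise. On LargeFront, it also quantifies the advantage found in [LZZD25]. Over a wide range of uniform noise widths, the runtime of the GSEMO is proportional to the precision of the evaluations, up to polynomial factors in $n$. The bound for the NSGA-II does not depend on the precision.

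These results do not make diversity criteria redundant. Evaluations can be very precise, our polynomial bounds are large, and the guarantee for arbitrary problems is local. Other advantages of the popular MOEAs, such as keeping dominated solutions [DOSS23, DOS24], are not addressed by our theorems.

Our proofs require stored observations and noise that is independent across evaluations or search points. It remains open whether the population of the GSEMO also grows sublinearly, for arbitrary feasible sets, when only the coefficients of linear objectives are perturbed. We also do not know whether the exponent $m$ in Theorem 8 is optimal, since the non-dominated set can be much smaller than the largest antichain.
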